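Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Asymptotic Cones of Sums and Opaque Sets

**Abstract.** The formula $(X+Y)_\infty=X_\infty+Y_\infty$ is known to hold for all $Y$ with $X_\infty\cap(-Y_\infty)=\{0\}$ when $X$ satisfies a compactness condition and all its asymptotic directions are regular, i.e., attained along every sequence of scales. This note asks whether such hypotheses are necessary. Suppose that the space is infinite-dimensional, and is either metrizable or a Banach space with its weak topology. Unless $X_\infty$ is the whole space, regularity and a form of recessive compactness are then necessary and sufficient. In finite dimensions, regularity is not necessary: the exact condition is that every upper limit of rescalings of $X$ meet every ray crossing $X_\infty$. In any separated topological linear space, the inclusion $X_\infty+Y_\infty\subset(X+Y)_\infty$ holds for all nonempty $Y$ iff the boundary directions of $X_\infty$ are regular. As an application, the formula is obtained for every connected subset $X$ of the plane, under the same condition on $Y$.

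**Key Words.** Topological linear spaces, asymptotic cones, sums of sets, asymptotic regularity, recessive compactness, opaque sets.

## 1. Introduction

The asymptotic cone of a nonconvex subset of a topological linear space $E$ goes back to Dedieu (Ref. 1). A basic rule for these cones is

$$(X+Y)_\infty=X_\infty+Y_\infty, \tag{1}$$

which is considered under the condition

$$X_\infty\cap(-Y_\infty)=\{0\}. \tag{2}$$

Zălinescu (Ref. 2) compared the hypotheses on $X$ that had been used for its two halves,

$$X_\infty+Y_\infty\subset(X+Y)_\infty, \tag{3}$$

$$(X+Y)_\infty\subset X_\infty+Y_\infty. \tag{4}$$

For (3), these are the radiance of Goossens (Ref. 3), condition (CD) of Luc (Ref. 4), and condition (C) of Ref. 5, which requires every asymptotic direction to be regular. Among them, (C) is the weakest (Ref. 2, Proposition 3.7 and the comments before it). Sets with this property were later called asymptotable or asymptotically regular (Refs. 6 and 7). For (4), the hypothesis of Ref. 2 is asymptotic compactness up to a bounded set, called (CA). Weaker compactness conditions are due to Luc (Ref. 8) and Penot (Ref. 9).

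All these conditions are sufficient ones. For tangent cones in finite dimensions, Benko and Mehlitz (Ref. 10) characterized a related calculus estimate, but for a sum their condition involves both summands. We know of no description of the sets $X$ for which (1) holds for every nonempty $Y$ satisfying (2). We say that such an $X$ has the *sum property*.

The purpose of this note is to decide whether (C) is necessary, and to find the exact condition when it is not. The answer depends on the dimension.

(a) In any separated space, (3) holds for all nonempty $Y$ iff the boundary directions of $X_\infty$ are regular (Proposition 3.1).

(b) Let $E$ be infinite-dimensional, and either metrizable or a Banach space with its weak topology. A set with $X_\infty\ne E$ has the sum property iff all its asymptotic directions are regular and it satisfies the compactness condition (R) below (Proposition 3.5).

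(c) In finite dimensions, $X$ has the sum property iff all upper limits of its rescalings are opaque for $X_\infty$ (Proposition 3.2 and Section 4). Every connected subset of the plane meets this requirement, even one with no nonzero regular direction.

When $X_\infty$ is a finite-dimensional convex cone, we also determine exactly which directions the sum property forces to be regular. The sufficiency in (b) is essentially known; the new part of (b) is the necessity.

## 2. Preliminary Notions and Notations

In what follows, $E$ is a real separated topological linear space, and $\mathscr V$ is the family of its closed balanced neighborhoods of $0$. We write cl, int, and bd for closure, interior, and boundary. The sets $X,Y\subset E$ are always nonempty. Cones contain $0$ and need not be convex.

Recall that $x\in X_\infty$ iff $t_ix_i\to x$ for some nets $(x_i)\subset X$ and $(t_i)\subset\,]0,\infty[$ with $t_i\to0$. Sequences suffice when $E$ is metrizable. We put

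$$K:=X_\infty .$$

This is a closed cone, and $K\subset(X+Y)_\infty$ for every $Y$. We call $Y$ *admissible* if (2) holds.

A *scale* is a sequence $\tau=(t_n)\subset\,]0,\infty[$ tending to $0$. Set

$$X_\tau:=\bigcap_m \operatorname{cl}\Big(\bigcup_{n\ge m}t_nX\Big),\qquad \operatorname{Reg}(X):=\bigcap_\tau X_\tau .$$

Each $X_\tau$ is closed, and $0\in X_\tau\subset K$. The elements of $\operatorname{Reg}(X)$ are the *regular directions*. Thus, $x$ is regular iff each neighborhood of $x$ meets $tX$ for all sufficiently small $t>0$.

Condition (C) of Refs. 2 and 5 asks that, for every $x\in K$ and every positive net $t_i\to0$, there be $(x_i)\subset X$ with $t_ix_i\to x$. We use it in the form

(C′) $\operatorname{Reg}(X)=X_\infty$.

Clearly, (C) implies (C′). If $E$ has a compatible metric $d$, the two are equivalent: choose $x_i$ with $d(x,t_ix_i)\le d(x,t_iX)+t_i$.

The compactness condition of Ref. 2 is

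(CA) there are a bounded set $X_0$ and $V\in\mathscr V$ such that $V\cap[0,1]\cdot(X\setminus X_0)$ is relatively compact.

By Proposition 3.5 of Ref. 2, (CA) implies (4) for every admissible $Y$.

Call a net *tame* if it has a subnet $(z_j)$ which either converges, or satisfies $s_jz_j\to u\neq0$ for some positive numbers $s_j\to0$. Adding a convergent net preserves tameness. We consider the condition

(R) the sequence $(t_nx_n)$ is tame for every scale $(t_n)$ and every $(x_n)\subset X$.

This is a variant of the recessive compactness of Ref. 8; see Remark 3.1(a).

Finally, let $R(p,w):=\{p+sw:s\ge0\}$. This ray *crosses* $K$ if it meets $K$ although $p\notin K$ and $w\notin K$. A subset of $K$ is *opaque* for $K$ if it meets every ray that crosses $K$. The name comes from the classical problem of blocking all lines through a convex body (see Ref. 11).

We shall use the following observation twice.

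**Lemma 2.1.** If $x\in K$ and $q\notin K$, there is $x'\in K\cap[x,q]$ such that $x'+sq\notin K$ for all $s>0$.

**Proof.** Let $x'$ be the last point of the closed set $K$ on the segment from $x$ to $q$. For $s>0$, the point $(x'+sq)/(1+s)$ lies strictly between $x'$ and $q$. □

## 3. Results

We begin with inclusion (3), with no restriction on $Y$.

**Proposition 3.1.** Inclusion (3) holds for every $Y$ iff $\operatorname{bd}(X_\infty)\subset\operatorname{Reg}(X)$.

The necessity is obtained by testing with a sequence contained in a half-line.

**Lemma 3.1.** Let $p\in E$, let $\tau=(t_n)$ be a scale, and let $Y=\{-p/t_n:n\in\mathbb N\}$. Then $Y_\infty=\{-sp:s\ge0\}$. If $w\in(X+Y)_\infty\setminus K$, then $X_\tau$ meets $R(p,w)$.

**Proof.** The first assertion is clear. Let

$$w_i:=s_i(x_i-p/t_{n_i})\to w,\qquad x_i\in X,\quad 0<s_i\to0 .$$

Passing to a subnet, assume that $r_i:=s_i/t_{n_i}\to r\in[0,\infty]$. If $r=0$, then $s_ix_i=w_i+r_ip\to w$, contrary to $w\notin K$. Hence $r>0$. It follows that $t_{n_i}=s_i/r_i\to0$, so $n_i\to\infty$. Moreover, with $1/\infty=0$,

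$$t_{n_i}x_i=p+w_i/r_i\to p+w/r .$$

This limit belongs to $X_\tau\cap R(p,w)$. □

**Proof of Proposition 3.1.** We first recall why, for any $X$ and $Y$,

$$\operatorname{Reg}(X)+Y_\infty\subset(X+Y)_\infty . \tag{5}$$

Let $x\in\operatorname{Reg}(X)$, $y\in Y_\infty$, and $V\in\mathscr V$. Then $tX$ meets $x+V$ for all small $t$, and $tY$ meets $y+V$ for some arbitrarily small $t$. Thus $t(X+Y)$ meets $x+y+V+V$ for some arbitrarily small $t$, which gives (5).

Suppose that $\operatorname{bd}(K)\subset\operatorname{Reg}(X)$, and let $x\in K$, $y\in Y_\infty$. If $x+y\in K$, there is nothing to prove. Otherwise, $x+sy\in\operatorname{bd}(K)$ for some $s\in[0,1]$, and (5) applies to

$$x+y=(x+sy)+(1-s)y .$$

Conversely, suppose that (3) holds for every $Y$. Fix $x\in\operatorname{bd}(K)$, a scale $\tau$, and $V\in\mathscr V$. Take $q\in(x+V)\setminus K$, and let $x'\in x+V$ be given by Lemma 2.1. Choose $\delta>0$ with $\delta q\in V$, put $p:=x'-\delta q$, and let $Y$ be as in Lemma 3.1. Then

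$$q=\delta^{-1}x'-\delta^{-1}p\in K+Y_\infty\subset(X+Y)_\infty .$$

Therefore, $X_\tau$ meets

$$R(p,q)\cap K\subset x'-[0,\delta]\,q\subset x+V+V .$$

Since $V$ is arbitrary and $X_\tau$ is closed, $x\in X_\tau$. □

**Example 3.1.** Let $P\neq E$ be a closed cone with nonempty interior in a normed space $E$, and let

$$X=\operatorname{bd}(P)\cup\{x\in P:\|x\|=n!\text{ for some }n\}.$$

Then $X_\infty=P$ and $\operatorname{bd}(P)\subset\operatorname{Reg}(X)$. For $t_n=1/(n!\sqrt n)$, we have $X_\tau=\operatorname{bd}(P)$. So (3) holds for every $Y$, although (C) fails.

If only admissible sets are allowed, the criterion becomes a blocking condition.

**Proposition 3.2.** Inclusion (3) holds for every admissible $Y$ iff $X_\tau$ is opaque for $X_\infty$ for every scale $\tau$.

**Proof.** Suppose that (3) holds for every admissible $Y$. Let $R(p,w)$ cross $K$, and let $\tau$ be a scale. As $p\notin K$, the set $Y$ of Lemma 3.1 is admissible, and $x:=p+sw\in K$ for some $s>0$. Hence

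$$w=s^{-1}x-s^{-1}p\in K+Y_\infty\subset(X+Y)_\infty .$$

By Lemma 3.1, $X_\tau$ meets the ray.

Conversely, suppose that every $X_\tau$ is opaque. Let $Y$ be admissible, and let $w=x+y$ with $x\in K$, $y\in Y_\infty$. We may assume that $w\notin K$. Then $y\ne0$, so $p:=-y\notin K$ by (2). The ray $R(p,w)$ contains $x$, and so it crosses $K$. Put $S:=R(p,w)\cap K$. Since $K$ is closed, there is $a>0$ such that $S\subset\{p+sw:s\ge a\}$.

Fix $V\in\mathscr V$. Then $tX$ meets $S+V$ for all small $t$. Otherwise, some $X_\tau$ would miss $S$ and, being contained in $K$, would miss the ray. Consequently, there are arbitrarily small $t>0$ for which we can find $x_1\in X$, $y_1\in Y$, and $s\ge a$ with

$$tx_1\in p+sw+V,\qquad ty_1\in-p+V .$$

Then $(t/s)(x_1+y_1)\in w+a^{-1}(V+V)$ and $t/s\le t/a$. Thus $w\in(X+Y)_\infty$. □

Away from the interior of the cone, opacity forces regularity.

**Proposition 3.3.** If (3) holds for every admissible $Y$, then

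$$K\setminus\operatorname{cl}(\operatorname{int}(K))\subset\operatorname{Reg}(X).$$

In particular, if also $\operatorname{int}(K)=\varnothing$, then $X$ satisfies (C′).

**Proof.** Let $x\in K\setminus\operatorname{cl}(\operatorname{int}(K))$, and let $U$ be any open neighborhood of $x$ disjoint from $\operatorname{int}(K)$. It suffices to find a crossing ray whose intersection with $K$ lies in $U$. Indeed, by Proposition 3.2, every $X_\tau$ then meets $U$.

Take $V\in\mathscr V$ with $x+V\subset U$, take $q\in(x+V)\setminus K$, and let $x'\in U$ be given by Lemma 2.1. Choose $\delta>0$ with $x'+[-\delta,\delta]\,q\subset U$. The compact set $q+[0,1/\delta]\,x'$ misses $K$. By compactness, $q$ has an open neighborhood $W$ such that, for all $w\in W$,

$$x'+[-\delta,\delta]\,w\subset U,\qquad (w+[0,1/\delta]\,x')\cap K=\varnothing .$$

The second relation says that $w\notin K$ and that $x'+sw\notin K$ for $s\ge\delta$.

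The nonempty open set $x'-\delta W$ lies in $U$, so it is not contained in $K$. Choose $w\in W$ with $p:=x'-\delta w\notin K$. The ray $R(p,w)$ contains $x'$, so it crosses $K$, and

$$R(p,w)\cap K\subset x'+[-\delta,\delta]\,w\subset U .\qquad\square$$

We turn to inclusion (4). Assertion (iii) below is what links it to regularity.

**Proposition 3.4.**

(i) If $X_\infty\neq E$ and (4) holds for every admissible $Y$, then $X$ satisfies (R).

Suppose now that $E$ is metrizable or is a Banach space with its weak topology, and that $X$ satisfies (R). Then:

(ii) inclusion (4) holds for every admissible $Y$;

(iii) if $E$ is infinite-dimensional, then $\operatorname{int}(X_\infty)=\varnothing$.

The proof uses one lemma for each of the two classes of spaces.

**Lemma 3.2.** If $E$ is metrizable and infinite-dimensional, every $U\in\mathscr V$ contains a sequence which is not tame.

**Proof.** Suppose first that $0$ has a bounded neighborhood, and take a bounded $V\in\mathscr V$ with $V\subset U$. By the Riesz theorem, $V$ is not compact, so it contains a sequence with no cluster point. Being bounded, this sequence is not tame.

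Otherwise, choose a base $(V_k)_{k\ge1}\subset\mathscr V$ at $0$ such that $V_1\subset U$, $V_{k+1}+V_{k+1}\subset V_k$, and $V_{k+1}$ does not absorb $V_k$. Let $\rho_k$ be the Minkowski functional of $V_k$. Then $\rho_k\le\rho_{k+1}$, the functional $\rho_{k+1}$ is unbounded on $V_k$, and

$$\rho_k(a\pm b)\le\max\{\rho_{k+1}(a),\rho_{k+1}(b)\}. \tag{6}$$

Fix $n\geq 1$ and put $b_0:=0$. For $k=1,\dots,n$, set $m_k:=\max\{1,\rho_{3k+3}(b_{k-1})\}$, choose $a_k\in V_{3k}$ with $\rho_{3k+1}(a_k)>nm_k$, and put $b_k:=b_{k-1}+a_k$. Let $z_n:=b_n$.

By downward induction, $z_n-b_k\in V_{3k+2}$ for $0\le k\le n$. In particular, $z_n\in U$. For $1\le k\le n$, (6) gives

$$\rho_{3k-2}(z_n)\le\max\{\rho_{3k-1}(b_{k-1}),1\}\le m_k .$$

Since $a_k=(z_n-b_{k-1})-(z_n-b_k)$, it also gives

$$nm_k<\rho_{3k+1}(a_k)\le\max\{\rho_{3k+2}(z_n-b_{k-1}),1\}\le\max\{\rho_{3k+3}(z_n),m_k\}.$$

Hence

$$\max\{1,\rho_{3k-2}(z_n)\}\le\rho_{3k+3}(z_n)/n,\qquad n\ge k. \tag{7}$$

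Suppose that $s_jz_{n_j}\to u$, with $s_j>0$ and $n_j\to\infty$. For each $k$, the net $\rho_{3k+3}(s_jz_{n_j})$ is eventually bounded, by (6). From (7), we get $s_j\to0$ and $\rho_{3k-2}(s_jz_{n_j})\to0$ for every $k$, so $u=0$. Therefore, $(z_n)$ is not tame. □

**Lemma 3.3.** Let $E$ be a Banach space with its weak topology, and let $X$ satisfy (R). Let $D\subset E^{**}$ be the set of weak* limits of nets $x_i/\|x_i\|$ with $x_i\in X$ and $\|x_i\|\to\infty$. Then $D\subset E\setminus\{0\}$. Moreover, every net $(t_ix_i)$ with $x_i\in X$ and $0<t_i\to0$ is tame.

**Proof.** We use the Mazur–Kadec–Pełczyński selection of basic sequences, in the following form (Ref. 12, Lemma 1.5.1). Let $S$ be a subset of a dual Banach space having $0$ in its weak* closure but not in its norm closure. For every finite-dimensional subspace $F$ and every $\epsilon>0$, there is $e\in S$ such that $\|v+\lambda e\|\ge(1-\epsilon)\|v\|$ for all $v\in F$ and $\lambda\in\mathbb R$.

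Suppose that $e_0\in D$ and that either $e_0=0$ or $e_0\notin E$. In both cases, $\mathbb Re_0\cap E=\{0\}$, and the result just quoted applies to

$$S_n:=\{x/\|x\|-e_0:\ x\in X,\ \|x\|>8^n\},\qquad n\ge1 .$$

Use it successively with $F=\operatorname{span}\{e_0,\dots,e_{n-1}\}$ and $\epsilon=2^{-n}$. We obtain $e_n=u_n-e_0\in S_n$, where $u_n=x_n/\|x_n\|$ and $\|x_n\|>8^n$, such that $(e_n)_{n\ge0}$ is a basic sequence in $E^{**}$. Here $e_0$ is omitted if it is $0$.

The norms $\|e_n\|$, $n\geq 1$, are bounded away from $0$, so the coefficient functionals are uniformly bounded. Extend them to $E^{**}$ with the same norms, and restrict them to $E$. This gives a bounded sequence $(f_k)_{k\ge1}\subset E^*$ with $f_k(u_n)=\delta_{kn}$. Put

$$f:=\sum_{k\ge1}2^{-k}f_k,\qquad t_n:=4^n/\|x_n\|\to0,\qquad z_n:=t_nx_n=4^nu_n .$$

Suppose that $s_jz_{n_j}\to u\in E$ weakly, with $s_j>0$ and $n_j\to\infty$. Then $s_j2^{n_j}\to f(u)$, so $s_j\to0$. Also, $u$ lies in the norm-closed span of the $u_n$, hence in that of the $e_n$, and $f_k(u)=0$ for $k\ge1$. Thus $u\in\mathbb Re_0\cap E=\{0\}$. So $(z_n)$ is not tame, contrary to (R).

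For the last assertion, if $(x_i)$ has a bounded subnet, then $t_ix_i\to0$ along it. Otherwise, by weak* compactness, we may pass to a subnet with $x_j/\|x_j\|\to u\in D$ and $t_j\|x_j\|\to r\in[0,\infty]$. If $r<\infty$, then $t_jx_j\to ru$. If $r=\infty$, take $s_j=1/(t_j\|x_j\|)$. □

**Proof of Proposition 3.4.**

(i) Suppose that $(t_n)$ is a scale, $(x_n)\subset X$, and $z_n:=t_nx_n$ is not tame. Take $w\notin K$ and put $Y:=\{w/t_n-x_n:n\in\mathbb N\}$. As $w/t_n\in X+Y$, we have $w\in(X+Y)_\infty$. We show that $Y_\infty=\{0\}$; then $Y$ is admissible and (4) fails.

Let $v\in Y_\infty$. Then $v=\lim r_i(w-z_{n_i})$, where $r_i=s_i/t_{n_i}$ and $0<s_i\to0$. If $(n_i)$ has a constant subnet, then $v=0$. Otherwise, $n_i\to\infty$, and we may assume that $r_i\to r\in[0,\infty]$. If $r>0$, then $z_{n_i}\to w-v/r$, which is impossible. So $r=0$ and $r_iz_{n_i}\to-v$, whence $v=0$.

(ii) Let $t_i(x_i+y_i)\to w$, with $x_i\in X$, $y_i\in Y$, and $0<t_i\to0$. In the metrizable case, take these nets to be sequences. By (R) or Lemma 3.3, $(t_ix_i)$ is tame. If $s_jt_jx_j\to u\ne0$ along a subnet, with $0<s_j\to0$, then $s_jt_jy_j\to-u$, which contradicts (2). So a subnet $(t_jx_j)$ converges to some $x\in K$, and $t_jy_j\to w-x\in Y_\infty$.

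(iii) Suppose that $x+U\subset K$ for some $x\in E$ and $U\in\mathscr V$.

In the metrizable case, let $(z_n)\subset U$ be given by Lemma 3.2. Choose $0<t_n<1/n$ and $x_n\in X$ with $t_nx_n-x-z_n\to0$. By (R), $(t_nx_n)$ is tame. Then so is $(z_n)$, a contradiction.

In the weak case, $U$ contains a subspace of finite codimension. Let $\Phi\subset E^*$ be finite and nonempty, let $n\ge1$, and put $M:=1+\max_{f\in\Phi}|f(x)|$. There is $h\in U$, annihilated by $\Phi$, with $\|x+h\|>nM$. The weakly open set

$$\{z:\ \|z\|>nM,\ |f(z)|<M\text{ for }f\in\Phi\}$$

contains $x+h\in K$. Hence it contains some $ta$ with $a\in X$ and $0<t\le1$. Then $\|a\|>n$ and $|f(a/\|a\|)|<1/n$ for $f\in\Phi$. It follows that $0\in D$, contrary to Lemma 3.3. □

We can now give the converse of the known sum theorems.

**Proposition 3.5.** Let $E$ be infinite-dimensional.

(i) Suppose that $E$ is metrizable or is a Banach space with its weak topology. Then $X$ has the sum property iff either $X_\infty=E$, or $X$ satisfies both (R) and (C′).

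(ii) For arbitrary $E$, a set $X$ satisfying (CA) has the sum property iff it satisfies (C′).

**Proof.**

(i) If $K=E$, both sides of (1) equal $E$. If (R) and (C′) hold, use (5) and Proposition 3.4(ii). Conversely, let $X$ have the sum property, with $K\ne E$. By Proposition 3.4(i), $X$ satisfies (R). By Proposition 3.4(iii), $\operatorname{int}(K)=\varnothing$. Proposition 3.3 now gives (C′).

(ii) With $X_0$ and $V$ as in (CA), the set $K\cap\operatorname{int}(V)$ lies in the compact set

$$\{0\}\cup\operatorname{cl}\big(V\cap[0,1]\cdot(X\setminus X_0)\big).$$

If the cone $K$ had an interior point, it would have one in $\operatorname{int}(V)$, and $E$ would be locally compact. Hence $\operatorname{int}(K)=\varnothing$, and Proposition 3.3 gives the necessity. The sufficiency follows from (5) and Proposition 3.5 of Ref. 2. □

**Remark 3.1.**

(a) For a norm topology, or the weak topology of a Banach space, (R) has a familiar form (cf. Refs. 8 and 9): whenever $x_n\in X$ and $\|x_n\|\to\infty$, the sequence $(x_n/\|x_n\|)$ has a nonzero cluster point. The necessity follows by taking $t_n=1/\|x_n\|$ in the first case, and from Lemma 3.3 in the second. The sufficiency follows as in the last paragraph of the proof of that lemma.

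(b) By Example 3.1, inclusion (3) alone does not imply (C′). Both halves of (1) are needed to obtain regularity in Proposition 3.5(i).

(c) In normed spaces, Luc's recession cone equals the asymptotic cone (see Ref. 2). There, the results above apply to recession cones as well.

(d) In general nonmetrizable spaces, we do not have a characterization of (4) for sets which fail (CA).

## 4. Application

In this section, $E=\mathbb R^d$ with the Euclidean norm. Every set satisfies (CA), so (4) holds for all admissible $Y$. By Proposition 3.2, *$X$ has the sum property iff every $X_\tau$ is opaque for $X_\infty$.* In the plane, a topological hypothesis is enough to ensure this.

**Proposition 4.1.** Every nonempty connected subset $X$ of $\mathbb R^2$ has the sum property.

**Proof.** Let $R(p,w)$ cross $K$, and let $\tau=(t_n)$ be a scale. If $p$ and $w$ are linearly dependent, then $w$ is a negative multiple of $p$, since the ray meets $K$. The ray then contains $0\in X_\tau$.

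Otherwise, consider the open set

$$Q:=\{\alpha p+\beta w:\ \alpha>1,\ \beta>0\},\qquad \operatorname{bd}(Q)=R(p,w)\cup\{\alpha p:\alpha\ge1\}.$$

For some $s>0$, we have $2(p+sw)\in K\cap Q$. So $tX$ meets $Q$ for some arbitrarily small $t$. Since $\lambda Q\subset Q$ for $\lambda\ge1$, every $t_nX$ meets $Q$. On the other hand, $0\notin\operatorname{cl}(Q)$, so $t_nX\not\subset Q$ for large $n$. By connectedness, there is $z_n\in t_nX\cap\operatorname{bd}(Q)$ for such $n$.

If $(z_n)$ were unbounded, a subsequence of $(z_n/\|z_n\|)$ would converge to an element of $K$ that is a positive multiple of $p$ or $w$. This is impossible. Hence $(z_n)$ has a cluster point $z\in X_\tau\cap\operatorname{bd}(Q)$. As $z\in K$, it is not a positive multiple of $p$. Thus $z\in R(p,w)$. □

**Example 4.1.** Let $X=\{(r,r\sin\log r):r\ge1\}$. Then $X_\infty=\{(\alpha,\beta):|\beta|\le\alpha\}$. For $t_n=\exp(-\theta-2\pi n)$,

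$$X_\tau=\{0\}\cup\{(\alpha,\alpha\sin(\theta+\log\alpha)):\alpha>0\}.$$

Varying $\theta$, we get $\operatorname{Reg}(X)=\{0\}$. Nevertheless, $X$ has the sum property, by Proposition 4.1. By Proposition 3.3, the same curve loses this property when viewed in $\mathbb R^d$, $d\ge3$. So Proposition 4.1 does not extend to higher dimensions.

Now let $P\subset\mathbb R^d$ be a closed convex cone. Call $x\in P$ *flat* if $P\cap U=H\cap U$ for some open ball $U$ centered at $x$ and some closed half-space $H$. Interior points are flat. Let $N(P)$ consist of $0$ and the points of $P$ which are not flat. These are exactly the directions that the sum property forces to be regular.

**Proposition 4.2.** Let $P\subset\mathbb R^d$ be a closed convex cone.

(i) If $X$ has the sum property and $X_\infty=P$, then $N(P)\subset\operatorname{Reg}(X)$.

(ii) There is a closed set $X$ with the sum property such that $X_\infty=P$ and $\operatorname{Reg}(X)=N(P)$.

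(iii) If no boundary point of $P$ is flat, a set $X$ with $X_\infty=P$ has the sum property iff $\operatorname{bd}(P)\subset\operatorname{Reg}(X)$.

**Proof.**

(i) Let $x\in P$ be nonflat, and let $U$ be an open ball centered at $x$. The open set $U\setminus P$ is nonempty. It is not convex, for otherwise separation from $U\cap P$ would show that $x$ is flat. So there are $a,b\in U\setminus P$ and a point $c\in P$ between them.

Put $w:=b-a$. Then $w\notin P$, since otherwise $b\in c+P\subset P$. Hence $R(a,w)$ crosses $P$. By convexity, $R(a,w)\cap P\subset[a,b]\subset U$. Every $X_\tau$ therefore meets $U$, and $x\in\operatorname{Reg}(X)$.

(ii) If there is no nonzero flat point, take $X=P$. Otherwise, cover the nonzero flat points by countably many open balls $U$ such that $0\notin\operatorname{cl}(U)$ and $U\setminus P$ is convex or empty. List these balls as $(U_k)$, each occurring infinitely often. Choose inductively $\lambda_k\ge k$ and $0<r_k\uparrow\infty$ with

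$$\lambda_kU_k\subset\{z:r_k<\|z\|<r_{k+1}\},$$

and put

$$X:=P\setminus\bigcup_k\lambda_kU_k .$$

This set is closed and contains all points of $P$ of norm $r_k$, so $X_\infty=P$. Since $\lambda_k^{-1}X$ misses $U_k$, no nonzero flat point is regular.

Let $R(p,w)$ cross $P$. Then $S:=R(p,w)\cap P$ is a compact segment, possibly a point, which does not contain $p$. Suppose that $S\cap tX=\varnothing$ for some $t>0$. Then $S$ is covered by the disjoint open balls $t\lambda_kU_k$, so it lies in one of them, say $B$. The set $B\setminus P$ contains points of the ray on both sides of $S$, which contradicts its convexity.

Thus every $tX$ meets the compact set $S$, and so does every $X_\tau$. Hence $X$ has the sum property, and (i) gives $\operatorname{Reg}(X)=N(P)$.

(iii) The necessity follows from (i), and the sufficiency from Proposition 3.1. □

Assertion (iii) applies to the Lorentz cone for $d\ge3$ and to the cone of positive semidefinite matrices of order at least two, since these cones have no faces of codimension one. For the orthant $\mathbb R^d_+$, $d\ge2$, the directions forced to be regular are exactly those with at least two zero coordinates.
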